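# A Short Proof of the Virtual-Bond Scaling Law for Neural Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the virtual-bond scaling law of Lu, Bharadwaj, Rathore, and Luo. The law states that an exact autoregressive representation of a quantum state needs a virtual-bond dimension at least proportional to the middle-cut mutual information of the amplitude distribution. Our proof compares the prediction of the network with the prediction it would make from a uniformly random bond. The finite-precision case is then immediate, and the Lipschitz case follows from the volume ratio of two balls. No rank inequality, covering net, surrogate distribution, or entropy-continuity estimate is needed. The argument also removes the size-dependent error term of the original Lipschitz bound, so the law holds without logarithmic loss for states such as the toric code.

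*Introduction.* Neural-network quantum states (NQS) encode a many-body wavefunction in a trainable network [1]. Autoregressive NQS generate a configuration one site at a time, which permits exact sampling [2,3]. Every correlation across a cut must then pass through the memory of the network. Lu, Bharadwaj, Rathore, and Luo [4] call this memory the virtual bond (VB). Their VB scaling law bounds its dimension from below by the mutual information across the cut, for bonds of finite precision and for bounded continuous bonds with a Lipschitz readout.

The two cases have had proofs of very different length. At finite precision it suffices to count memory states. Chen *et al.* [5] did so for language models through the data-processing inequality, and also considered relaxed assumptions. Counting has since been extended to phases by Qian and Wang [6] and applied to neural decoders [7]. Under the Lipschitz hypothesis of Ref. [4], the only proof we know is the original one. It covers the bond space by a net, rounds the model to a surrogate, bounds the information of the surrogate by a matrix rank, and returns to the model through two entropy-continuity estimates. Data processing can replace the rank step, but the other steps remain, and they leave an error term that grows with system size.

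In this work, we derive both cases from one comparison: we feed the network a uniformly random bond. Mixtures of this kind are standard in universal coding and Bayesian statistics [8,9]. We estimate the mixture by shrinking the bond space toward a point, a device due to Blum and Kalai in the theory of universal portfolios [10] (see also Ref. [11]). Their setting supplies a pointwise multiplicative bound, which $\ell_1$ continuity does not. Our observation is that the device can instead be applied to the level sets of the likelihood ratio. The finite-precision proof remains one line, as it already was. The Lipschitz proof drops to one displayed inequality and one integral, and its conclusion becomes stronger.

*Autoregressive neural quantum states.* Fix a product basis and an ordering of $n$ qubits. An autoregressive NQS defines a distribution $P_\theta(\boldsymbol s)=\prod_i|\psi_\theta(s_i|\boldsymbol s_{<i})|^2$. We cut after site $m=\lfloor n/2\rfloor$, although the position of the cut plays no role below. Values of the prefix $A=\boldsymbol s_{\le m}$ are written $x$, and values of the suffix $B=\boldsymbol s_{>m}$ are written $y$.

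**Definition 1** (Virtual Bond [4]). A virtual bond of dimension $\gamma_m$ consists of a map $x\mapsto z_m(x)$ into a set $\mathcal Z\subset\mathbb R^{\gamma_m}$, and a suffix distribution $P_z$ for every $z\in\mathcal Z$, such that

$$P_\theta(y|x)=P_{z_m(x)}(y). \tag{1}$$

Examples are the hidden state of a recurrent network and the current query together with the key–value cache of a Transformer. A single unrestricted real number can encode any prefix, so some regularity is necessary. We use the two alternative hypotheses of Ref. [4].

**(F) Finite precision.** Each coordinate is stored in $b$ bits, so $|\mathcal Z|\le 2^{b\gamma_m}$.

**(L) Lipschitz continuity.** The set $\mathcal Z$ is the ball $\{\|z\|_2\le\mathcal R\}$, and $\|P_z-P_w\|_1\le L_{\rm Lip}\|z-w\|_2$ for all $z,w\in\mathcal Z$.

*Amplitude complexity and the scaling law.* A target state $|\psi_n\rangle$ has amplitude distribution $P_n(\boldsymbol s)=|\langle\boldsymbol s|\psi_n\rangle|^2$. Its amplitude complexity is the mutual information $\mathcal I(n)=I_{P_n}(A\!:\!B)$, measured in bits. A representation is exact if $P_\theta=P_n$.

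**Theorem 1** (VB Scaling Law). *Every exact autoregressive representation satisfies*

$$\gamma_m\ge\frac{\mathcal I(n)}{b}\quad\text{under (F)},\qquad\quad \gamma_m\ge\frac{\mathcal I(n)}{\log_2(2eK)}\quad\text{under (L)}, \tag{2}$$

*where $K=\max\{1,\,2\mathcal RL_{\rm Lip}\}$. In particular, $\gamma_m\gtrsim\mathcal I(n)$ whenever $b$, respectively $\mathcal RL_{\rm Lip}$, is bounded independently of $n$.*

The mechanism is that a bond of low dimension is easy to guess. Under (F), a uniform guess is correct with probability at least $2^{-b\gamma_m}$. Under (L), it lands within distance $2\mathcal Rt$ of the true bond with probability at least $t^{\gamma_m}$, for every $0<t\le1$. Knowing the prefix therefore improves on guessing by only $O(\gamma_m)$ bits. Appendix A contains the whole proof.

For comparison, the inequality obtained under (L) in Theorem 4 of Ref. [4] is

$$\mathcal I(n)\le\gamma_m\log_2\frac{C\mathcal RL_{\rm Lip}}{\varepsilon}+\Delta_\varepsilon,\qquad \Delta_\varepsilon=\varepsilon\log_2(|\mathcal B|-1)+2h_2(\varepsilon/2). \tag{3}$$

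Here $0<\varepsilon<1$, $C$ is an absolute constant, $\mathcal B$ is the support of the suffix, and $h_2$ is the binary entropy. Appendix B recovers Eq. (3) and the low-rank approximation stated with it. Appendix C shows that our Lipschitz bound is optimal up to the constant inside the logarithm.

The stabilizer corollary of Ref. [4] follows with the same explicit constants. Its derivation is in Appendix D.

**Theorem 2** (VB Scaling Law for Stabilizer States). *Let the target be a stabilizer state in the computational basis. Let the rows of $M=(M_A,M_B)$ be the binary support vectors of generators of its subgroup of $Z$-type stabilizers, with columns split at the cut. Then Eq. (2) holds with*

$$\mathcal I(n)=\operatorname{rank}M_A+\operatorname{rank}M_B-\operatorname{rank}M, \tag{4}$$

*the ranks being taken over $\mathbb F_2$.*

*Ground-state representation.* The toric code shows why removing $\Delta_\varepsilon$ matters. On an $L\times L$ torus with the ordering of Ref. [4], the amplitude complexity computed there is $\Theta(L)$. The suffix contains $\Theta(L^2)$ disjoint stars that can be flipped independently, so $\log_2|\mathcal B|=\Theta(L^2)$.

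At fixed $\varepsilon$ and large $L$, the term $\Delta_\varepsilon$ therefore exceeds $\mathcal I$, and Eq. (3) places no constraint on the bond. A constraint requires $\varepsilon=O(1/L)$, which gives only $\gamma_m=\Omega(L/\log L)$ at fixed $\mathcal RL_{\rm Lip}$. Theorem 1 gives $\gamma_m=\Omega(L)$, the growth asserted by the scaling law.

*Conclusion.* Both forms of the VB scaling law follow from comparing the true bond with a random one. In the continuous case the comparison makes no reference to the number of suffixes, so the constant in the law depends only on $\mathcal RL_{\rm Lip}$. The result concerns amplitudes alone. It would be interesting to find a similar argument for the phase contribution identified at finite precision in Ref. [6].

# Supplementary Material

## Appendix A: Proof of the VB Scaling Law

Write $\gamma=\gamma_m$. If $\gamma=0$, the bond is constant and $\mathcal I(n)=0$, so we assume $\gamma\ge1$ from now on. Let $P_A$ and $P_B$ be the marginals of $P_n$, and let $D(p\|q)=\sum_yp(y)\log_2[p(y)/q(y)]$. The only fact we use from information theory is $D\ge0$, through the following standard consequence.

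**Lemma 1** (Comparison with a reference distribution). *If $Q$ is a suffix distribution that is positive on the support of $P_B$, then*

$$\mathcal I(n)\le\sum_xP_A(x)\,D\big(P_{z_m(x)}\big\|Q\big). \tag{A1}$$

*Proof.* By exactness and Eq. (1), $\mathcal I(n)=\sum_xP_A(x)D(P_{z_m(x)}\|P_B)$. The right side of Eq. (A1) exceeds this by $\sum_{x,y}P_n(x,y)\log_2[P_B(y)/Q(y)]=D(P_B\|Q)\ge0$. ∎

Under either hypothesis we take

$$Q(y)=\mathbb E_w\,P_w(y),\qquad w\text{ uniform on }\mathcal Z. \tag{A2}$$

If $P_z(y)>0$ for some $z\in\mathcal Z$, then $Q(y)>0$. This is clear under (F) and follows from continuity under (L). By Lemma 1, it remains to bound $D(P_z\|Q)$ for each fixed $z\in\mathcal Z$.

### 1. Finite precision assumption

**Theorem 3** (VB Scaling Law, Finite Precision). *Under (F), $\mathcal I(n)\le b\gamma$.*

*Proof.* Keeping only the term $w=z$ in Eq. (A2) gives $Q\ge2^{-b\gamma}P_z$, so $D(P_z\|Q)\le b\gamma$. ∎

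### 2. Lipschitz continuity assumption

**Theorem 4** (VB Scaling Law, Lipschitz Readout). *Under (L), $\mathcal I(n)\le1+\gamma\log_2(eK)$.*

*Proof.* For $0<t\le1$, consider the set of suffixes

$$S_t=\{y:\ t^\gamma P_z(y)>2Q(y)\}.$$

The shrunken ball $(1-t)z+t\mathcal Z$ lies in $\mathcal Z$ by convexity and fills a fraction $t^\gamma$ of its volume. Each of its points $w$ is within $2\mathcal Rt$ of $z$, so $P_z(S_t)-P_w(S_t)\le\frac12\|P_z-P_w\|_1\le Kt/2$. Keeping only these $w$ in Eq. (A2), and then using the definition of $S_t$, we get

$$t^\gamma\Big(P_z(S_t)-\frac{Kt}{2}\Big)\ \le\ Q(S_t)\ \le\ \frac{t^\gamma}{2}\,P_z(S_t). \tag{A3}$$

Hence $P_z(S_t)\le Kt$.

Now put $t=2^{-u}/K$ with $u\ge0$, which is allowed because $K\ge1$. The last bound then says that, for $y$ drawn from $P_z$, the quantity $\log_2[P_z(y)/Q(y)]$ exceeds $1+\gamma\log_2K+\gamma u$ with probability at most $2^{-u}$. Its mean therefore satisfies

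$$D(P_z\|Q)\le1+\gamma\log_2K+\gamma\int_0^\infty2^{-u}\,du=1+\gamma\log_2(eK).\qquad∎$$

Since $1+\gamma\log_2(eK)\le\gamma\log_2(2eK)$, Theorems 3 and 4 prove Theorem 1.

## Appendix B: Recovery of the ε-dependent statement

This appendix is not needed for Theorem 1. It checks that nothing in Theorem 4 of Ref. [4] is lost. Besides Eq. (3), that theorem asserts the existence of a joint distribution $\widetilde P$ with

$$\sup_x\|P_n(\cdot|x)-\widetilde P(\cdot|x)\|_1\le\varepsilon,\qquad \operatorname{rank}\big[\widetilde P(x,y)\big]\le(C\lambda/\varepsilon)^{\gamma}, \tag{B1}$$

where $\lambda=\mathcal RL_{\rm Lip}$. The statement presupposes $|\mathcal B|\ge2$, so that $\Delta_\varepsilon$ is defined, and $\varepsilon\le C\lambda$, since the rank is at least one. We verify it with $C=4e$.

*Case $\varepsilon\le2\lambda$.* Here $K\le2\lambda/\varepsilon$, so Theorem 1 gives Eq. (3) even with $\Delta_\varepsilon$ deleted.

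For Eq. (B1) we round the bond as in Ref. [4]. Take a maximal subset of $\mathcal Z$ with mutual distances greater than $\varepsilon/L_{\rm Lip}$. The balls of radius $\varepsilon/(2L_{\rm Lip})$ around its points are disjoint, so by volume it has $N\le(1+2\lambda/\varepsilon)^\gamma\le(4\lambda/\varepsilon)^\gamma$ points. By maximality, moving each $z_m(x)$ to the nearest such point changes its suffix distribution by at most $\varepsilon$ in $\ell_1$. Each row of the resulting joint matrix is a multiple of one of $N$ vectors.

*Case $2\lambda<\varepsilon\le C\lambda$.* All the $P_z$ are within $\varepsilon$ of each other, and hence of $P_B$. The rank-one distribution $P_AP_B$ therefore satisfies Eq. (B1).

Put $\delta=\varepsilon/2<1/2$, and let $z=z_m(x)$ with $P_A(x)>0$. Since $\sum_y\min\{P_z(y),P_B(y)\}\ge1-\delta$, we can write $P_z=(1-\delta)p+\delta q$, where $p,q$ are distributions on $\mathcal B$ and $(1-\delta)p\le P_B$. Apply Lemma 1 with $Q=(1-\delta)P_B+\delta U$, where $U$ is uniform on $\mathcal B$. Joint convexity of $D$ gives

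$$\mathcal I(n)\le-(1-\delta)\log_2(1-\delta)+\delta\log_2|\mathcal B|\le h_2(\delta)+\delta\log_2(|\mathcal B|-1)\le\Delta_\varepsilon .$$

The middle step uses $|\mathcal B|\le(|\mathcal B|-1)/\delta$. Thus Eq. (3) also holds in this range, where it places no constraint on $\gamma$.

## Appendix C: Optimality of the Lipschitz bound

Suppose that $k=\lfloor\gamma\log_2(\mathcal RL_{\rm Lip}/4)\rfloor\ge1$. We construct a virtual bond of dimension $\gamma$, satisfying (L), for $k$ Bell pairs that straddle the cut. This target has $P_n(x,y)=2^{-k}\delta_{xy}$ and $\mathcal I=k$.

Let $r=2/L_{\rm Lip}$, and take a maximal subset of $\mathcal Z$ with mutual distances greater than $2r$. The balls of radius $2r$ around its points cover $\mathcal Z$, so it has at least $(\mathcal R/2r)^\gamma\ge2^k$ points. Assign distinct points $z_m(x)$ of this subset to the prefixes $x\in\{0,1\}^k$, and set

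$$P_w=U+\sum_x\max\Big\{0,\,1-\frac{\|w-z_m(x)\|_2}{r}\Big\}\,(\delta_x-U),$$

where $U$ is uniform on $\{0,1\}^k$ and $\delta_x$ is the point mass at $x$.

The coefficients have disjoint supports, so each $P_w$ is a distribution and $P_{z_m(x)}=\delta_x$. Along any segment at most one coefficient varies at a time, so $w\mapsto P_w$ is Lipschitz in $\ell_1$ with constant $2/r=L_{\rm Lip}$. The term $\gamma\log_2(\mathcal RL_{\rm Lip})$ in Theorem 4 therefore cannot be improved under (L) alone.

## Appendix D: Mutual information of stabilizer states

Equation (4) is the rank formula of Ref. [4], and we include a derivation for completeness. The projector onto a stabilizer state is the average of its stabilizer group, and only $Z$-type elements have nonzero diagonal entries. Their sum is proportional to the projector onto their common $+1$ eigenspace. Hence $P_n$ is uniform on the solutions of $M_Ax+M_By=\sigma$ for some binary vector $\sigma$, and $H(AB)=n-\operatorname{rank}M$.

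Given the prefix, the suffix is uniform on a coset of $\ker M_B$, so $H(B|A)=n-m-\operatorname{rank}M_B$. Likewise $H(A|B)=m-\operatorname{rank}M_A$. Substituting into $\mathcal I(n)=H(AB)-H(A|B)-H(B|A)$ gives Eq. (4), independently of $\sigma$. Theorem 2 now follows from Theorem 1. ∎
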